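# One Spare Seat in Monotone Apportionment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cembrano, Correa, Schmidt-Kraepelin, Tsigonias-Dimitriadis, and Verdugo showed that a randomized apportionment method for $n$ states can be quota-compliant, ex-ante proportional, and population-monotone if it may miss the house size by $\lceil n/2\rceil$ seats. We study how far this allowance can be reduced.

We first weaken population monotonicity to *quota monotonicity*, which forbids seat transfers from a state whose quota does not fall to a state whose quota does not rise. We construct a quota-compliant, ex-ante proportional, and quota-monotone method that misses the house size by at most one seat. For sufficiently large $n$, no such method always meets it exactly. The construction rests on a new inequality: Pareto sampling is always within half a draw of its target inclusion probabilities.

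Under full population monotonicity, the deviations from the house size and from quota can be exchanged one for one. Their sum cannot be kept below $(n-1)/2$ on all instances, and we construct ex-ante proportional methods that split this total in any prescribed ratio, up to an additive constant. These methods also have Gaussian tail bounds with the asymptotically optimal exponent.

## 1 Introduction

The size of a legislature has not always been fixed in advance. The first apportionments of the US House of Representatives set a number of persons per seat, rounded each state's entitlement, and accepted the resulting total. Fixing the total makes the problem harder. No method can then give every state its proportional share, rounded up or down, and also prevent seats from moving from faster-growing to slower-growing states [3, 11, 21].

Cembrano et al. [6] revived the older approach in randomized form. They round each state's quota at a random threshold that is drawn once and used for all instances. The resulting *fixed-divisor method* is quota-compliant and population-monotone, and every state receives its quota in expectation. With $n$ states, it misses the house size by at most $\lceil n/2\rceil$ seats, and by $u$ or more with probability at most $2e^{-2u^2/n}$ [6, Theorem 2]. They show that no fixed-divisor method guarantees less than $n/2-1$ [6, Proposition 7], and they ask whether similar guarantees are possible with an exact house size.

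An allowance of 25 seats for 50 states is substantial. We ask which of the axioms make it necessary.

### 1.1 Our Contribution and Techniques

In Section 3, we require monotonicity only between a state whose quota weakly rises and a state whose quota weakly falls. The allowance then drops from $\lceil n/2\rceil$ to **one seat**, with no loss in quota compliance or ex-ante proportionality (Theorem 1). For sufficiently large $n$, it cannot drop to zero (Theorem 2). Randomization is essential to this impossibility, since the Hamilton method meets every requirement except ex-ante proportionality.

Our method ranks the states as in Pareto sampling, whose inclusion probabilities only approximate their targets. We prove that occasionally dropping the last selected state, or adding the next one, always corrects the error.

In Section 4, we keep full population monotonicity. For every $\alpha\in[0,1]$, we construct an ex-ante proportional method that deviates by at most $\alpha n/2+O(1)$ from the house size and by at most $(1-\alpha)n/2+O(1)$ from each quota (Theorem 3). For $\alpha=0$, it again needs only one spare seat. For $\alpha=1$, it is quota-compliant and improves the tail bound of [6] to $2e^{-6u^2/(n+4)}$. The main tool is a random perturbation of the seats' ranks that removes all bias from an adaptively chosen divisor.

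Theorem 4 shows that the trade-off is optimal up to an additive constant and that the constant $6$ cannot be increased. It applies to all population-monotone methods, whether or not they use divisors.

### 1.2 Related Work

Grimmett [13] introduced randomized apportionment. Gölz, Peters, and Procaccia [11] gave a population-monotone, ex-ante proportional method with exact house size. Its outcome is multinomial, so any state may receive every seat. They also showed that quota and population monotonicity are incompatible for five states without symmetry assumptions, and Varshney [21] reduced this number to four. Theorem 4 gives a quantitative form of these impossibilities. Correa et al. [7] and Aziz, Mackenzie, and Suzuki [2] study monotonicity with respect to quotas as a property of seat distributions. We require it of every realization.

Pareto sampling is due to Rosén [19], following Ohlsson's sequential Poisson sampling [18]. It is asymptotically unbiased and close to Sampford's exact design [5]. Its parameters can be recalibrated numerically to remove the bias [1], but the order of two states then depends on the other states.

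Section 4 uses Latin hypercube thresholds [17] and a transposition coupling of the kind used for random permutations in Stein's method [4]. The unbiasedness argument is related to that for priority sampling [9]. Our tail bound starts from the factorization theorem for Ferrers boards [12]. Sums of uniform variables are known to describe rounding errors on random inputs [8, 15]. Here they govern the worst case over inputs.

## 2 Preliminaries

Fix $n\ge2$ and write $[n]=\{1,\dots,n\}$. An *instance* consists of populations $p\in\mathbb N^n$ and a house size $H\in\mathbb N$. State $i$ has share $\pi_i=p_i/\sum_jp_j$ and *quota* $q_i=\pi_iH$. A *deterministic method* maps each instance to a vector $x\in\mathbb N_0^n$, whose entries need not sum to $H$. Its deviations are
$$\Delta_{\rm house}=\Big|\sum_ix_i-H\Big|,\qquad \Delta_{\rm quota}=\max_i|x_i-q_i|.$$

For two instances with outputs $x$ and $x'$, a *transfer from $i$ to $j$* occurs if $x_i'<x_i$ and $x_j'>x_j$. We consider three axioms.

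(a) **Quota compliance.** Every output satisfies $x_i\in\{\lfloor q_i\rfloor,\lceil q_i\rceil\}$ for all $i$.

(b) **Population monotonicity.** No transfer from $i$ to $j$ occurs when $p_i'/p_j'\ge p_i/p_j$.

(c) **Quota monotonicity.** No transfer from $i$ to $j$ occurs when $q_i'\ge q_i$ and $q_j'\le q_j$.

Since $q_i/q_j=p_i/p_j$, axiom (b) implies (c).

A *method* is a random deterministic method, drawn independently of the instance. It satisfies an axiom if its realization does so almost surely. It is **ex-ante proportional** if $\mathbb E(x_i)=q_i$ for every instance and state. There are countably many instances, so we may discard ties of probability zero for all of them at once.

We write $\bar a=1-a$, and $S_m$ for a sum of $m$ independent uniform variables on $[-1/2,1/2]$.

## 3 Quota Monotonicity and the House Size

### 3.1 One Seat Suffices

**Theorem 1.** *For every $n$, there is a quota-compliant, quota-monotone, and ex-ante proportional method with $\Delta_{\rm house}\le1$ on every instance.*

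Draw independent uniform variables $U_1,\dots,U_n$ on $(0,1)$, to be used for all instances. Given an instance, let $r_i=q_i-\lfloor q_i\rfloor$ and $k=\sum_ir_i$, which is an integer. If $k=0$, we return $q$. Otherwise, we sort the states with $r_i>0$ by increasing *score*
$$X_i=\ln\frac{U_i}{1-U_i}-\ln\frac{r_i}{1-r_i}.$$
There are at least $k+1$ such states. Pareto sampling selects the first $k$. Let $\Pi_i(h)$ be the probability that $i$ is among the first $h$.

**Lemma 1.** *For every state $i$ with $r_i>0$,*
$$\frac{\Pi_i(k-1)+\Pi_i(k)}2\;\le\; r_i\;\le\;\frac{\Pi_i(k)+\Pi_i(k+1)}2 .$$

The proof is in Appendix A. It writes the slack in the first inequality as a one-dimensional integral and adds a total derivative that makes the integrand nonnegative.

*Proof of Theorem 1.* Select the first $k$ states and toss a fair coin.

- On heads, let $i$ be the $k$-th state and deselect it with probability $\dfrac{2\max\{\Pi_i(k)-r_i,0\}}{\Pi_i(k)-\Pi_i(k-1)}$.
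- On tails, let $i$ be the $(k+1)$-th state and select it with probability $\dfrac{2\max\{r_i-\Pi_i(k),0\}}{\Pi_i(k+1)-\Pi_i(k)}$.

Both ratios are at most $1$ by Lemma 1. Round the selected states up and all others down. The outcome is quota-compliant and has $\Delta_{\rm house}\le1$. Each denominator is the probability that $i$ occupies the position in question. Hence $i$ is rounded up with probability
$$\Pi_i(k)-\max\{\Pi_i(k)-r_i,0\}+\max\{r_i-\Pi_i(k),0\}=r_i .$$

Suppose that a transfer from $i$ to $j$ occurs with $q_i'\ge q_i$ and $q_j'\le q_j$. By quota compliance, neither state's lower quota changes, and $0<r_i\le r_i'$ and $0<r_j'\le r_j$. The first instance selects $i$ but not $j$, and the second selects $j$ but not $i$. The selected states always form an initial segment of the order. Therefore $X_i'\le X_i<X_j\le X_j'<X_i'$, a contradiction. ∎

### 3.2 One Seat Is Necessary

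**Theorem 2.** *For $n\ge4\cdot10^6$, no quota-compliant, quota-monotone, and ex-ante proportional method has $\Delta_{\rm house}=0$ almost surely on every instance.*

Instances with one leftover seat force a state with remainder $2/5$ to behave like a pair of states with remainder $1/5$. Instances with two leftover seats distinguish them, because only the pair can take both.

*Proof.* Suppose that such a method exists. We use instances with $H=n+3$ in which each state $j<n$ has population $5$, $6$ (*light*), or $7$ (*heavy*). These populations sum to $5(n-1)+5k$ for some $k\in\{1,2,3\}$, and $p_n=5(4-k)$. Thus $q_j=p_j/5$, and exactly $k$ of the light and heavy states are rounded up. We describe an instance by listing its light and heavy states.

Fix a realization of the method. Say that light $j$ *beats* $i$ if some such instance has $i$ light and rounded down, and $j$ light and rounded up. Define the notion for heavy $j$ in the same way. We claim that

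$(*)$ a light state is rounded up if and only if fewer than $k$ of the other listed states beat it.

If it is rounded down, the $k$ states that are rounded up beat it. If it is rounded up, quota monotonicity implies that no state that is rounded down beats it. This proves $(*)$.

Let $G=\lfloor(n-9)/2\rfloor$. Independently of the method, choose distinct states $o,w_1,\dots,w_7,b_1,c_1,\dots,b_G,c_G$ uniformly at random from $[n-1]$. Let $A_j$ indicate that light $j$ does not beat $o$, and let $B_j$ indicate that heavy $j$ does not beat $o$. Put
$$D_g=A_{b_g}A_{c_g}-B_{b_g}.$$
For $g\ne g'$, expand $D_gD_{g'}$ into four products. By $(*)$, each product indicates that light $o$ is rounded up in an instance with $k=1$, so it has mean $1/5$. Consequently $\mathbb E(D_gD_{g'})=0$, and
$$\mathbb E\Big(\big(\textstyle\sum_gD_g\big)^2\Big)\le G.\tag{1}$$

Let $W_t$ indicate that exactly $t$ of the light states $w_1,\dots,w_7$ beat $o$. Make $o,w_1,\dots,w_7$ light, and add either heavy $b_g$ or light $b_g$ and $c_g$. Both instances have $k=2$, so
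$$\mathbb E\big(W_0+W_1B_{b_g}\big)=\tfrac15=\mathbb E\big(W_0(1-\bar A_{b_g}\bar A_{c_g})+W_1A_{b_g}A_{c_g}\big).$$
Subtracting gives
$$\mathbb E(W_1D_g)=\mathbb E\big(W_0\bar A_{b_g}\bar A_{c_g}\big).\tag{2}$$

To bound the right side, take any 15 states of $[n-1]$ and make them light. A set $T$ of three is rounded up, and none of the other twelve beats a member of $T$. Now make only $T$ and seven of the twelve light. Some $i\in T$ is rounded down. The two states that are rounded up beat $i$, so they are the other members of $T$.

Thus every set of 15 light states contains one that is beaten by exactly two of the others. Extending $o,b_g,c_g,w_1,\dots,w_7$ by five random states shows that (2) is at least $1/\big(15\binom{14}2\big)=1/1365$. By (1) and Cauchy–Schwarz,
$$\frac G{1365}\le\mathbb E\Big(W_1\sum_gD_g\Big)\le\sqrt G .$$
This contradicts $G>1365^2$. ∎

## 4 Population Monotonicity and the House Size

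Theorem 1 does not extend to population monotonicity. The next two results describe what can be achieved instead.

**Theorem 3.** *For every $n\ge2$ and $\alpha\in[0,1]$, there is a population-monotone and ex-ante proportional method with the following property. On every instance, there is a random variable $Z\in[0,(n+1)/2]$ such that*
$$\Delta_{\rm house}\le\alpha Z+2,\qquad |x_i-q_i|<1+(1-\alpha)\pi_i(Z+1)\quad\text{for all }i,$$
*and $\mathbb P(Z\ge u)\le2e^{-6u^2/(n+4)}$ for all $u\ge0$. For $\alpha=0$, the method has $\Delta_{\rm house}\le1$. For $\alpha=1$, it is quota-compliant and $\Delta_{\rm house}=Z$.*

**Theorem 4.** *For every population-monotone method on $n\ge2$ states, every $u\ge0$, and every $\varepsilon>0$, there is an instance on which*
$$\mathbb P(\Delta_{\rm house}+\Delta_{\rm quota}>u)\ge\mathbb P(|S_{n-1}|>u)-\varepsilon .$$

In Theorem 3, the two deviations sum to less than $Z+4$. By Theorem 4, no population-monotone method can guarantee a bound smaller than $(n-1)/2$ on this sum.

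The tail bound is tight as well. Suppose that, for constants $C$ and $\gamma$, a bound $\mathbb P(\Delta_{\rm house}+\Delta_{\rm quota}>u+C)\le Ce^{-\gamma u^2/(n+4)}$ holds for all $n$, all $u$, and all instances. Taking $u=z\sqrt n$ in Theorem 4, applying the central limit theorem, and then letting $z\to\infty$ gives $\gamma\le6$.

For 50 states and $\alpha=1$, our method misses the house size by at most five seats with probability above $0.95$. The corresponding guarantee in [6] is nine seats.

### 4.1 Upper Bound on the Deviations

Draw a uniform permutation $\sigma$ of $[n]$ and independent uniform variables $U_1,\dots,U_n$ on $(0,1)$. The *threshold* of state $i$ is $\delta_i=(\sigma(i)-U_i)/n$, which is uniform on $(0,1)$.

Given the populations, state $i$ makes a *claim* for a seat at each time $(\ell+\delta_i)/\pi_i$ with $\ell\in\mathbb N_0$. Let $t_1<t_2<\cdots$ be all claim times. The number of claims strictly before time $t\ge0$ is
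$$N(t)=N(t;\delta)=\sum_j\big(\lfloor\pi_jt\rfloor+\mathbf 1[\delta_j<\{\pi_jt\}]\big),\tag{3}$$
where braces denote the fractional part.

Any method that grants an initial segment of the claims is population-monotone. Indeed, a transfer from $i$ to $j$ would require a claim of $i$ to move from before a claim of $j$ to after it. This cannot happen when $p_i/p_j$ weakly increases.

Granting the first $H$ claims is biased in general. To remove the bias, we count the predecessors of each claim using reshuffled thresholds. Draw $J$ uniformly from $[n]$ and $U'$ uniformly from $(0,1)$, independently of everything else. Obtain $\delta^{(i)}$ from $\delta$ by replacing $\delta_i$ with $\delta_i'=(\sigma(i)-U')/n$ and then exchanging coordinates $i$ and $J$. If the $h$-th claim belongs to state $i$, its *rank* is $\rho_h=N(t_h;\delta^{(i)})$.

**Lemma 2.** *We have $\rho_h\in\{h-1,h\}$ for all $h$. Moreover, for every state $i$ and measurable $\varphi\ge0$,*
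$$\mathbb E\sum_{h:\ \text{claim }h\text{ belongs to }i}\varphi(t_h,\rho_h)=\pi_i\int_0^\infty\mathbb E\,\varphi(t,N(t))\,dt .$$

*Proof.* At a claim time $t_h$ of state $i$, we have $\{\pi_it_h\}=\delta_i$ and $N(t_h)=h-1$. If $J=i$, then (3) gives $\rho_h-(h-1)=\mathbf 1[\delta_i'<\delta_i]$. Otherwise, writing $r=\{\pi_Jt_h\}$,
$$\rho_h-(h-1)=\mathbf 1[\delta_J<\delta_i]+\big(\mathbf 1[\delta_i'<r]-\mathbf 1[\delta_J<r]\big).$$
If $\sigma(J)<\sigma(i)$, the first term is $1$ and the parenthesis is $-1$ or $0$. If $\sigma(J)>\sigma(i)$, the first term is $0$ and the parenthesis is $0$ or $1$. This proves the first assertion.

Now condition on $\delta_i$, that is, on $\sigma(i)$ and $U_i$. Exchanging coordinates $i$ and $J$ maps the possible pairs $(\sigma,J)$ bijectively onto all permutations. The offsets used in $\delta^{(i)}$ are $U'$ and the $U_j$ with $j\ne i$, which remain independent and uniform. Hence $\delta^{(i)}$ is independent of $\delta_i$ and distributed as $\delta$. The left side of the identity therefore equals
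$$\sum_{\ell\ge0}\int_0^1\mathbb E\,\varphi\Big(\frac{\ell+s}{\pi_i},N\Big(\frac{\ell+s}{\pi_i}\Big)\Big)ds,$$
and the substitution $t=(\ell+s)/\pi_i$ completes the proof. ∎

We also need a concentration bound, proved in Appendix B.

**Lemma 3.** *For all $t,u\ge0$, we have $|N(t)-t|<(n+1)/2$. Each of the events $N(t)-t\ge u$ and $N(t)-t\le-u$ has probability at most $e^{-6u^2/(n+4)}$.*

*Proof of Theorem 3.* For a cutoff $c>0$, grant the $h$-th claim if
$$\alpha t_h+\bar\alpha\rho_h<c .$$
Let $x$ be the resulting allocation and $K=\sum_ix_i$.

The function $\Gamma(t)=\alpha t+\bar\alpha N(t)$ is nondecreasing and left-continuous. Put $\tau=\sup\{t:\Gamma(t)<c\}>0$. By Lemma 2, $\alpha t_h+\bar\alpha\rho_h$ lies between $\Gamma(t_h)$ and the right limit $\Gamma(t_h+)$. So all claims before $\tau$ are granted and all claims after $\tau$ are refused. In particular, the granted claims form an initial segment, and
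$$-\delta_i\le x_i-\pi_i\tau\le1-\delta_i.\tag{4}$$
Both $c$ and $\alpha\tau+\bar\alpha K$ lie in $[\Gamma(\tau),\Gamma(\tau+)]$, so
$$|\alpha\tau+\bar\alpha K-c|\le\bar\alpha.\tag{5}$$

Let $\Lambda(c)=\mathbb E(\tau)$. Lemma 2 gives
$$\mathbb E(x_i)=\pi_i\int_0^\infty\mathbb P(\Gamma(t)<c)\,dt=\pi_i\Lambda(c).$$
Thus $\mathbb E(K)=\Lambda(c)$, and taking expectations in (5) yields $|\Lambda(c)-c|\le\bar\alpha$.

We now choose the cutoff. If $\alpha>0$, then $\tau$ is $(1/\alpha)$-Lipschitz in $c$ and $\tau\le c/\alpha$. Hence $\Lambda$ is continuous and takes the value $H$, and we choose $c$ accordingly. If $\alpha=0$, an integer cutoff gives $K\in\{c-1,c\}$, so $\Lambda(H)\le H\le\Lambda(H+1)$. We then choose $c\in\{H,H+1\}$ by an independent coin such that $\mathbb E(\Lambda(c))=H$, which gives $|K-H|\le1$. In both cases, the method is population-monotone and ex-ante proportional, and $|c-H|\le\bar\alpha$.

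If $\alpha=1$, then $\tau=c=H$ and $K=N(H)$. The remaining assertions follow from (4) and Lemma 3 with $Z=|N(H)-H|$.

If $\alpha<1$, put $Y=(c-\tau)/\bar\alpha$ and $Z=|Y|$. Then $|\tau-H|\le\bar\alpha(Z+1)$, so (4) gives the bound on $|x_i-q_i|$. Inequality (5) becomes $|K-c-\alpha Y|\le1$, so $|K-H|\le\alpha Z+2$.

Finally, condition on $c$. If $Y>u$, then $t=c-\bar\alpha u$ exceeds $\tau$. Hence $\Gamma(t)\ge c$, which means $N(t)-t\ge u$. If $Y<-u$, then $t=c+\bar\alpha u$ is below $\tau$, and similarly $N(t)-t<-u$. Lemma 3 gives $Z\le(n+1)/2$ and $\mathbb P(Z>u)\le2e^{-6u^2/(n+4)}$. This bound is continuous in $u$, so it also holds for $\mathbb P(Z\ge u)$. ∎

### 4.2 Lower Bound on the Deviations

We use Rogozin's inequality [20], also stated in [16, Eq. (3)]. Suppose that independent real random variables have densities with essential suprema $M_1,M_2,\dots$. The inequality says that replacing them by independent uniform variables on intervals of lengths $1/M_1,1/M_2,\dots$ cannot decrease the essential supremum of the density of their sum.

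Let $\xi_1,\dots,\xi_m$ be independent, each with a density of essential supremum $1$. Apply the inequality with one additional summand that is uniform on $[-v,v]$. A sum of centered uniform variables has its largest density at $0$, so
$$\mathbb P\big(|\xi_1+\dots+\xi_m|\le v\big)\le\mathbb P(|S_m|\le v)\qquad\text{for all }v>0.\tag{6}$$

The proof below uses one large state to force the others to be rounded separately, so that (6) applies.

*Proof of Theorem 4.* Let $m=n-1$ and $B=\lceil u\rceil+n$, and let $k,L,M$ be positive integers. For $v\in[k]^m$ and $\ell\in[L]$, consider the instance
$$p=(v_1,\dots,v_m,kM),\qquad H=M+3B\ell .$$
We call $\ell$ its *layer*. Given $k$ and $L$, take $M$ so large that $|q_i-v_i/k|\le1/(km)$ for all $i\le m$ in all these instances.

Fix a population-monotone deterministic method. Call an instance *good* if $\Delta_{\rm house}+\Delta_{\rm quota}\le u$. On a good instance,
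$$\Big|\sum_{i\le m}(x_i-q_i)\Big|\le u.\tag{7}$$
Since $\sum_{i\le m}q_i\le n$, we also have $x_i\le B$ for $i\le m$, and $|x_n-H|\le B$. Among good instances, state $n$ thus receives strictly more seats in higher layers. If two good instances in different layers have the same $v_i$, population monotonicity therefore forces $x_i$ to be weakly larger in the higher layer.

Fix $i\le m$ and a value of $v_i$. In each layer, consider the values taken by $x_i$ on good instances with this $v_i$. These subsets of $\{0,\dots,B\}$ are ordered by layer, so at most $B$ of them have more than one element. Consequently, in all but $mkB$ layers, there are functions $g_i:[k]\to\mathbb Z$ such that $x_i=g_i(v_i)$ for all $i\le m$ on every good instance of the layer.

Fix such a layer. Draw independent uniform variables $V_i$ on $(0,1]$, and set $v_i=\lceil kV_i\rceil$ and $\xi_i=g_i(v_i)-V_i$. The $\xi_i$ are independent, and each is uniform on a union of $k$ disjoint intervals of length $1/k$. If the instance is good, (7) gives $|\sum_i\xi_i|\le u+n/k$. By (6), the fraction of good instances over all layers is at most
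$$\mathbb P(|S_m|\le u+n/k)+mkB/L .$$
Choosing $k$ and then $L$ large makes this at most $\mathbb P(|S_m|\le u)+\varepsilon$. The family of instances does not depend on the deterministic method. Averaging over the realizations of a randomized method gives the required instance. ∎

## 5 Discussion

The linear allowance in [6] comes from combining quota compliance with monotonicity between states whose quotas move in the same direction. If these comparisons are dropped, one spare seat suffices, and for large $n$ it is needed. If they are kept, each seat saved on the house size costs one seat of worst-case quota deviation, up to an additive constant.

We have not optimized the number of states in Theorem 2, and the smallest $n$ for which it holds remains to be found. The instances in Theorem 4 have a large house and one dominant state, so better trade-offs may exist on restricted domains.

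## A Proofs Deferred from Section 3

### A.1 Proof of Lemma 1

We ignore states with remainder zero. Replacing every $r_l$ by $\bar r_l$ and every $U_l$ by $\bar U_l$ reverses the order and exchanges the two inequalities, so it suffices to prove the first. We may also assume $k\ge2$. For $k=1$, add a state with remainder $1-\varepsilon$, increase $r_i$ by $\varepsilon$, and let $\varepsilon\to0$. The new state comes first with probability tending to one, so the inequality passes to the limit.

**An integral formula.** For $s\in\mathbb R$, put $y=e^{-s}-1\in(-1,\infty)$. Then
$$\gamma_l(s):=\mathbb P(X_l\le s)=\frac{r_l}{1+\bar r_ly},\qquad \frac{d\gamma_l}{ds}=\gamma_l(1-\gamma_l).$$
Write $r=r_i$, $\gamma=\gamma_i$, and $R=1+\bar ry$. From now on, the indices $j,l$ range over the states other than $i$. There are at least $k$ of them.

Let $T_h$ be their $h$-th smallest score, so that $\Pi_i(h)=\mathbb E\,\gamma(T_h)$. Let $w(s)$ be the probability that $S=\{l:X_l\le s\}$ has exactly $k-1$ elements. Conditional on this event, $S$ has probability proportional to $\prod_{l\in S}r_l/\bar r_l$, regardless of $s$. Let $a_l$ be the conditional probability that $l\in S$, and put
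$$\beta=\sum_l\bar a_l\gamma_l,\qquad \kappa=\sum_la_l(1-\gamma_l).$$
Summing over the state whose score equals $s$ shows that $T_k$ has density $w\beta$ and $T_{k-1}$ has density $w\kappa$. Since $w(s)=\mathbb P(T_{k-1}\le s<T_k)$, we have $dw/ds=w(\kappa-\beta)$. Using $r-\gamma=\bar ry\gamma$, we obtain
$$2r-\Pi_i(k-1)-\Pi_i(k)=\bar r\int_{\mathbb R} w\gamma\,y(\beta+\kappa)\,ds .$$

Let $\chi=\chi(y)$ be Lipschitz and piecewise smooth, with derivative $\chi'$ in $y$. The product $\gamma\chi$ is bounded and $w$ vanishes as $s\to\pm\infty$, so $\frac d{ds}(w\gamma\chi)$ integrates to zero. Subtracting this derivative turns the last integral into
$$\int_{\mathbb R} w\gamma\,\big[\beta(\chi+y)-\kappa(\chi-y)-(1-\gamma)\chi+(1+y)\chi'\big]\,ds.\tag{8}$$
We will choose $\chi$ so that the bracket is nonnegative.

**Reduction to four parameters.** Define
$$\beta_0=\sum_l\bar a_lr_l,\quad \kappa_0=\sum_la_l\bar r_l,\quad b=\frac1{\beta_0}\sum_l\bar a_lr_l\bar r_l,\quad c=\frac1{\kappa_0}\sum_la_lr_l\bar r_l .$$
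Then $b,c\in(0,1)$ and $\beta_0-\kappa_0=\sum_l(r_l-a_l)=\bar r$.

We also have $b+c\ge1$. To see this, work with the conditional law of $S$, and let $C_{jl}$ be the covariance of the indicators of $j\in S$ and $l\in S$. For $j\ne l$, the inequality $C_{jl}\le0$ is equivalent to $e_{k-3}e_{k-1}\le e_{k-2}^2$, where the $e_h$ are the elementary symmetric polynomials in the remaining odds. This follows from Newton's inequalities. Moreover, $a_j\bar a_l=\mathbb P(j\in S,l\notin S)+C_{jl}$, and $\mathbb P(j\in S,l\notin S)\,\bar r_jr_l$ is symmetric in $j$ and $l$. Hence
$$\beta_0\kappa_0(b+c-1)=\sum_{j,l}a_j\bar a_l\,\bar r_jr_l\,(r_j-r_l)=-\sum_{j<l}C_{jl}(r_j-r_l)^2\ge0 .$$

Jensen's inequality gives $\beta\ge\beta_0/(1+by)$. Also, $1-\gamma_l=\bar r_l(1+y)/(1+\bar r_ly)\le\bar r_l(1+r_ly)$, so $\kappa\le\kappa_0(1+cy)$. Provided that $\chi\ge|y|$, the bracket in (8) is therefore at least
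$$\Psi=\beta_0\frac{\chi+y}{1+by}-\kappa_0(1+cy)(\chi-y)-\frac{\bar r(1+y)}R\chi+(1+y)\chi' .$$
On an interval where $\chi$ equals a constant $\chi_0$, this simplifies to
$$\Psi=y\Big[\frac{\beta_0(1-b\chi_0)}{1+by}+\kappa_0(1-c\chi_0+cy)-\frac{r\bar r\chi_0}R\Big].\tag{9}$$

**Case 1: $b\le\bar r$.** Take
$$\chi=\max\{\chi_0,y\},\qquad \chi_0=\frac{\beta_0+\kappa_0}{b\beta_0+c\kappa_0+r\bar r}.$$
Since $(1-b)\beta_0\ge r\bar r$, we have $\chi_0\ge1$, and thus $\chi\ge|y|$. For $y>\chi_0$, we get $\Psi=2\beta_0y/(1+by)+(1+y)/R\ge0$.

For $y<\chi_0$, the choice of $\chi_0$ gives
$$\eta:=\beta_0(1-b\chi_0)=\kappa_0(c\chi_0-1)+r\bar r\chi_0,$$
so (9) becomes
$$\Psi=y^2\Big[\kappa_0c+r\bar r\chi_0\,\frac{\bar r}R-\eta\,\frac b{1+by}\Big].$$
This is nonnegative if $\eta\le0$. Otherwise $b\chi_0<1$. The case assumption gives $\bar r/R\ge b/(1+by)$, and therefore
$$\Psi\ge\frac{\kappa_0y^2}{1+by}\big[c(1-b\chi_0)+b(1+cy)\big]\ge0 .$$

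**Case 2: $b>\bar r$.** Put $\chi_0=2/(b+c)\ge1$ and $D=b+c+bcy$. Take $\chi=\chi_0$ for $y\le0$ and $\chi=y+2/D$ for $y\ge0$. Again $\chi\ge|y|$.

For $y<0$, the identities $\beta_0=\kappa_0+\bar r$ and $1-c\chi_0=b\chi_0-1$ give
$$\Psi=\kappa_0y^2\Big[c-\frac{b(1-b\chi_0)}{1+by}\Big]+\bar r\Big[\frac{\chi_0+y}{1+by}-\frac{(1+y)\chi_0}R\Big].$$
The first bracket is nonnegative because
$$b(1-b\chi_0)=\frac{b(c-b)}{b+c}\le\max\{c-b,0\}\le c(1+by).$$
Since $0<1+by\le R$, the second bracket is at least $y(1-\chi_0)/R\ge0$.

For $y>0$, we have $\chi-y=2/D$, $\chi+y=2(1+by)(1+cy)/D$, and $\chi'=1-2bc/D^2$. After substituting $\beta_0=\kappa_0+\bar r$, the terms containing $\kappa_0$ cancel, leaving
$$RD^2\,\Psi=2\bar rDy(cR-r)+(1+y)(D^2-2bcR).$$
As $D\ge b+c\ge1$, we have $2r\bar rDy\le(1+y)D^2/2$ and $D^2/2\ge2bc+bcy$. Using these two bounds and then $D\ge b$, we conclude that
$$RD^2\,\Psi\ge cy\big[2\bar rDR+b(1+y)(1-2\bar r)\big]\ge bcy\big[1+(r^2+\bar r^2)y\big]\ge0 .$$

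In both cases (8) is nonnegative, which proves the lemma. ∎

## B Proofs Deferred from Section 4

### B.1 Proof of Lemma 3

Let $r_i=\{\pi_it\}$ and $X=|\{i:\delta_i<r_i\}|$, so that $N(t)-t=X-\sum_ir_i$. Each term $\mathbf 1[\delta_i<r_i]-r_i$ lies in $[-\delta_i,1-\delta_i]$, and $|\sum_i\delta_i-n/2|<1/2$. This proves the first assertion. Since $(1-\delta_i)_i$ is distributed as $\delta$, it remains to bound the upper tail of $X$ for arbitrary $r\in[0,1]^n$.

Almost surely, $\delta_i<r_i$ if and only if $\sigma(i)\le b_i$, where $b_i=\lfloor nr_i+U_i\rfloor$. Condition on the $b_i$, relabel so that $b_1\le\dots\le b_n$, and put $\mu=\sum_ib_i/n$. We use the conventions $a_+=\max\{a,0\}$ and $\binom jn=0$ for integers $j<n$.

Following [12], fix $z\in\mathbb N_0$ and count the injections $\phi:[n]\to\{1-z,\dots,n\}$ with $\phi(i)\le b_i$ for all $i$. Choosing the values in order gives $\prod_i(z+b_i-i+1)_+$ injections. On the other hand, $n!\,\mathbb E\binom Xj\binom z{n-j}$ of them have exactly $j$ positive values. Vandermonde's identity and the inequality of arithmetic and geometric means yield
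$$\mathbb E\binom{z+X}n=\frac1{n!}\prod_i(z+b_i-i+1)_+\le\frac1{n!}\Big(z+\mu-\frac{n-1}2\Big)_+^n .$$
The right side is the volume of $\{w\in\mathbb R_+^n:\sum_iw_i\le z+\mu-(n-1)/2\}$. Splitting the coordinates into integer and fractional parts shows that it equals $\mathbb E\binom{z+X^*}n$, where $X^*=\lfloor\mu+S_n+1/2\rfloor$.

The inequality $\mathbb E\binom{z+X}n\le\mathbb E\binom{z+X^*}n$ also holds for negative integers $z$, as its left side is then zero. For $\theta>0$ and every integer $j$,
$$\sum_{z\in\mathbb Z}e^{-\theta z}\binom{z+j}n=\frac{e^{\theta(j-n)}}{(1-e^{-\theta})^{n+1}} .$$
Summing with these weights gives $\mathbb E(e^{\theta X})\le\mathbb E(e^{\theta X^*})$.

We now use Hoeffding's lemma [14]: a centered variable $W$ in an interval of length $a$ satisfies $\mathbb E(e^{\theta W})\le e^{a^2\theta^2/8}$. Given the first $n-1$ summands of $S_n$, the variable $X^*$ takes two adjacent values and has mean $\mu+S_{n-1}$. Each summand has moment generating function $\sinh(\theta/2)/(\theta/2)\le e^{\theta^2/24}$. Hence, still conditionally,
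$$\mathbb E(e^{\theta X})\le e^{\theta\mu+(n+2)\theta^2/24}.$$

Finally, the variables $b_i/n$ are independent, have means $r_i$, and lie in intervals of length $1/n$. Removing the conditioning and using $n\ge2$ gives
$$\mathbb E\big(e^{\theta(X-\sum_ir_i)}\big)\le e^{(n+2)\theta^2/24+\theta^2/(8n)}\le e^{(n+4)\theta^2/24}.$$
Markov's inequality with $\theta=12u/(n+4)$ completes the proof. ∎
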